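# Interchangeable confidence levels for CVaR optimization in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A CVaR problem is easier to solve from data if the confidence level is lowered and the risk bound is adjusted. We determine how far the level can be moved when the loss is linear in $n$ decision variables and its coefficients have an arbitrary centred log-concave distribution. Suppose that the minimum-variance point of the convex feasible set avoids a small set of directions, which does not depend on the feasible set. Then this point is optimal within a factor $1+\varepsilon$ at every level $\beta\ge1/2$ with $\log\frac1{1-\beta}\le\kappa(\varepsilon)\,n/\log n$. After enlarging the exceptional set slightly, ordinary sample CVaR minimization at a fixed level, such as $0.9$, finds an equally good decision with high probability from $O(n\log\frac1{1-\beta})$ observations. The order $n/\log n$ is best possible. For a fixed centrally symmetric feasible set and a Gaussian random linear objective, we also obtain a decision that is nearly optimal from a fixed high level upwards, with an effective dimension in place of $n$. The proofs rest on a Bernstein-type inequality and its dual. Both hold on average over decisions, have the exact Gaussian leading constant, and require no independence.

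**Mathematics Subject Classification** 90C15 · 91G70 · 52A23

## 1 Introduction

The confidence level $\beta$ in a conditional value at risk (CVaR) model determines which events the decision maker guards against. It also determines how much of a sample is used, since only about $(1-\beta)N$ of $N$ observations enter the empirical CVaR. These two roles conflict when $\beta$ is close to one.

Anderson, Xu and Zhang [1] propose to separate them by solving the sample problem at a lower level with an adjusted risk bound. Their experiments show gains at levels such as $0.9$ and $0.95$. Their error bounds, which concern the minimax limit, involve a power of $1-\beta$ and become small when the lower level itself approaches one. This leaves a basic question. How extreme can the target level be if a moderate level is still to give the right decision?

We study this question for linear losses. The two problems are

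$$\mathrm{MnCV}(\beta):\quad \min_{x\in X}\ \mathrm{CVaR}_\beta(\xi^Tx)$$

and

$$\mathrm{MnCnCV}(\beta,U):\quad \min_{x\in X}\ h(x)\quad\text{s.t.}\quad \mathrm{CVaR}_\beta(\xi^Tx)\le U .$$

Here $X\subset\mathbb R^n$ is closed and convex, $h$ is convex, and $\xi$ has mean zero, covariance $\Sigma\succ0$ and a log-concave density. This class includes uniform distributions on convex bodies and vectors of independent triangular, exponential or Laplace variables. We assume neither symmetry nor independence.

For normal $\xi$ we have $\mathrm{CVaR}_\beta(\xi^Tx)=\gamma_\beta\sigma(x)$, where $\sigma(x)=(x^T\Sigma x)^{1/2}$ and $\gamma_\beta$ is the CVaR of a standard normal variable. All levels then lead to the minimum-variance decision [2]. For other distributions, recent work describes how solutions scale as $\beta\to1$ in fixed dimension [3,4]. We let the dimension be large instead.

The central limit theorem for convex sets [5] says that $\xi^Tx$ is nearly normal for most directions $x$. Tail-sensitive versions [6] allow $\log\frac1{1-\beta}$ to be a fractional power of $n$. Such results do not by themselves control an optimization problem, because the optimizer may select an exceptional direction. One also needs a dual estimate, showing that no other decision does better.

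Estimates of both types, up to constant factors, have recently been obtained in convex geometry [7–10]. The closest is [10, Theorem 7.1], which bounds the mean width of the $L_p$-centroid bodies of an isotropic log-concave measure by $C(\sqrt p+p\sqrt{(\log n)/n})$. An unspecified constant $C$ gives only a constant-factor comparison between levels. To conclude that the levels are interchangeable, the leading constants in the primal and dual estimates must both be exactly Gaussian.

The contributions of this paper are as follows.

- We prove these two estimates with the exact leading constants (Theorem 1). Outside a set of directions of measure at most $e^{-\kappa n/P}$, the minimum-variance decision is then nearly optimal at all levels from $1/2$ to $1-e^{-P}$, provided $P\le\kappa n/\log n$ (Theorems 2 and 3).
- For a fixed centrally symmetric $X$ and a Gaussian random objective, we prove a version for all levels in a range that starts at a threshold depending only on the tolerance (Theorem 4).
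- We show that the order $n/\log n$ is sharp (Theorem 5).
- Outside a similar set of directions, we prove that the unmodified sample version of $\mathrm{MnCV}(\beta_0)$, for any fixed $\beta_0\ge1/2$, nearly solves $\mathrm{MnCV}(\beta)$ up to $\beta=1-e^{-P}$ from $O(nP)$ observations (Theorem 6). Observing the corresponding tail directly would take about $e^P$ observations.

Section 2 gives the approximation results and Sect. 3 applies them to the optimization problems. Section 4 treats sampling and Sect. 5 portfolio selection. Proofs are in the Appendix.

## 2 Gaussian approximation of CVaR and error bounds

Throughout, $n\ge2$. In this section $\xi$ is *isotropic*, meaning that $\Sigma=I$, and $\mu$ denotes its law. The general case follows on replacing $\xi$ by $\Sigma^{-1/2}\xi$ and $x$ by $\Sigma^{1/2}x$. We write

$$p=\log\frac1{1-\beta},\qquad \rho_\beta(x)=\mathrm{CVaR}_\beta(\xi^Tx)=\min_\eta\Big\{\eta+\frac{\mathbb E(\xi^Tx-\eta)_+}{1-\beta}\Big\}.$$

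The Euclidean norm is $|\cdot|$, the operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$, and $G$ is a standard normal vector in $\mathbb R^n$. The positive constants $c,C$ are universal unless stated otherwise.

We use three known facts.

**(F1)** If $\xi$ is isotropic and log-concave and $B$ is symmetric, then $\mathrm{Var}(\xi^TB\xi)\le8\|B\|_{HS}^2$. This is [11, Theorem 1.2], building on work of Chen and Klartag; see also [8, Corollary A.3]. By duality, for any square-integrable scalar $g$ and any $w\in\mathbb R^n$,

$$\|\mathbb E\,g(\xi\xi^T-I)\|_{HS}^2\le8\,\mathbb Eg^2,\qquad \|\mathbb E\,(w^T\xi)\xi\xi^T\|_{HS}^2\le8|w|^2. \tag{1}$$

**(F2)** A log-concave density on $\mathbb R^j$ with covariance $B$ is bounded by $C^j(\det B)^{-1/2}$. This is the slicing theorem [12].

**(F3)** Marginals of $\mu$ are isotropic and log-concave. Those of dimension at most three have densities bounded by $Ce^{-c|y|}$ [13]. In particular, $\rho_{1/2}(x)\ge c|x|$ and $\mathbb E(\xi^Tx)^4\le C|x|^4$.

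Let $\Lambda(x)=\log\mathbb Ee^{\xi^Tx}$, let $\Lambda^*$ be its conjugate, and put $K_p=\{\Lambda^*\le p\}$. The support function of $K_p$ is the entropic value at risk [14]:

$$e_p(x)=\inf_{s>0}\frac{\Lambda(sx)+p}{s}=\sup\Big\{\int y^Tx\,d\nu(y):H(\nu|\mu)\le p\Big\},$$

where $H$ is relative entropy. Let $e_p^\circ$ be the gauge of $K_p$, so that $x^Ty\le e_p^\circ(x)e_p(y)$. Convexity gives $K_p\subset K_{p'}\subset(p'/p)K_p$ for $p\le p'$. Together with (F3), this yields

$$e_p(x)\le Cp|x|,\qquad e_p^\circ(x)\le C|x|\qquad(p\ge1). \tag{2}$$

The following comparison is a form of an argument of Brazitikos and Chasapis [15].

**Proposition 1** *For $p\ge2$,*

$$\Big(1-\frac{1+\log p}{p}\Big)e_p(x)\le\mathrm{VaR}_\beta(\xi^Tx)\le\rho_\beta(x)\le e_p(x).$$

In particular $\gamma_\beta/\sqrt{2p}\to1$ as $p\to\infty$. The proposition also transfers our CVaR estimates to chance constraints when $p$ is large.

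Our main estimate applies to a class of random decisions that includes $G$ and its centred Lipschitz images. Let $\mathcal M(k)$ consist of the vectors $M=\int_0^1\Gamma_s\,dW_s$, where $W$ is a Brownian motion in $\mathbb R^n$ and the predictable matrices $\Gamma_s$ satisfy

$$\|\Gamma_s\|\le1,\qquad \mathbb E\Big(\int_0^1\|\Gamma_s\|_{HS}^2\,ds-k\Big)_+\le4\sqrt k .$$

**Theorem 1** *For every isotropic log-concave $\xi$, every $p\ge1$, $k>0$ and $M\in\mathcal M(k)$,*

$$\mathbb E\,e_p(M)\le\sqrt{2pk}+Cp\sqrt{\log n},\qquad \mathbb E\,e_p^\circ(M)\le\sqrt{\frac k{2p}}+C\sqrt{\log n}. \tag{3}$$

For independent coordinates, Bernstein's inequality gives $e_p(x)\le\sqrt{2p}\,|x|+Cp\|x\|_\infty$. The first bound in (3) is what one obtains by averaging that inequality. Theorem 1 shows that it remains true under arbitrary log-concave dependence.

We call $x$ *$\varepsilon$-regular at level $\beta$* if

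$$\rho_\beta(x)\le(1+\varepsilon)\gamma_\beta\qquad\text{and}\qquad \rho_\beta(y)\ge(1-\varepsilon)\gamma_\beta\,x^Ty\quad\text{for all }y\in\mathbb R^n. \tag{4}$$

The second condition is the dual estimate mentioned in the introduction.

**Corollary 1** *For each $\varepsilon\in(0,1/2)$ there are $p_0,\kappa>0$ with the following property. Let $f:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, with $\mathbb Ef(G)=0$ and $\mathbb E|f(G)|^2\le1$. Suppose that $p_0\le P\le n$ and $L^2P\log n\le\kappa$. Then, with probability at least $1-e^{-\kappa/(L^2P)}$, the vector $f(G)$ is $\varepsilon$-regular at all levels with $p_0\le p\le P$.*

Moderate levels need a different argument. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. For a unit vector $\theta$ and $z\ge0$, define

$$T_z(\theta)=\mathbb E\big[(1,\xi)\mathbf 1\{\theta^T\xi>z\}\big],\qquad \Delta_z(\theta)=\big|T_z(\theta)-(\bar\Phi(z),\varphi(z)\theta)\big|.$$

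**Proposition 2** *For $\theta$ uniform on the unit sphere, $z\ge0$ and $u>0$,*

$$\Pr\big(\Delta_z(\theta)>C/\sqrt n+u\big)\le e^{-cnu^2}.$$

This is a quantitative form of the almost-linearity phenomenon of Hall and Li [16]. The proof uses a two-copy computation, as in [16,17].

**Theorem 2** *For each $\varepsilon\in(0,1/2)$ there is $\kappa>0$ such that the following holds for every isotropic log-concave $\xi$ and $1\le P\le\kappa n/\log n$. The set $\mathcal D$ of unit vectors that are $\varepsilon$-regular at every level $\beta\in[1/2,1-e^{-P}]$ has normalized spherical measure at least $1-e^{-\kappa n/P}$.*

The exceptional set has measure at most $1/n$ throughout this range. It cannot be removed: if $\xi$ is uniform on a cube, then $\rho_\beta$ stays bounded along a coordinate axis as $\beta\to1$.

## 3 Varying the level in the optimization problems

We return to a general covariance $\Sigma$. The *direction* of $x\ne0$ is $\Sigma^{1/2}x/\sigma(x)$, and $\mathcal D$ refers to the isotropic vector $\Sigma^{-1/2}\xi$.

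### 3.1 Arbitrary convex feasible sets

Write $v_\beta^*$ for the optimal value of $\mathrm{MnCV}(\beta)$.

**Theorem 3** *Let $\varepsilon$, $P$ and $\mathcal D$ be as in Theorem 2, and let $\beta\in[1/2,1-e^{-P}]$.*

*(i) If $x^\circ\neq0$ minimizes $\sigma$ over $X$ and has direction in $\mathcal D$, then*

$$(1-\varepsilon)\gamma_\beta\sigma(x^\circ)\le v_\beta^*\le\rho_\beta(x^\circ)\le(1+\varepsilon)\gamma_\beta\sigma(x^\circ).$$

*(ii) Suppose that $x^\circ$ minimizes $h$ over $\{x\in X:\sigma(x)\le r\}$, that $\sigma(x^\circ)=r>0$, and that $x^\circ$ has direction in $\mathcal D$. If $U\ge(1+\varepsilon)\gamma_\beta r$, then $x^\circ$ is feasible for $\mathrm{MnCnCV}(\beta,U)$. If $U<(1-\varepsilon)\gamma_\beta r$, then no feasible point has a smaller objective value than $x^\circ$.*

Thus a single decision is nearly efficient at all these levels. The adjustment of the risk bound between two levels is also universal:

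$$U_{\beta_0}=\frac{\gamma_{\beta_0}}{\gamma_\beta}\,U_\beta. \tag{5}$$

The hypothesis on $x^\circ$ is a condition of general position. To see this, fix any $X$, $h$ and $\Sigma$ and any isotropic log-concave $\zeta$, and put $\xi=\Sigma^{1/2}O\zeta$ with $O$ orthogonal. The point $x^\circ$ does not depend on $O$. Its direction belongs to $\mathcal D$ for all $O$ outside a set of Haar measure at most $e^{-\kappa n/P}$.

### 3.2 A fixed feasible set and a random objective

Constraints can force $x^\circ$ into special directions, for instance by making many of its coordinates zero or equal. We therefore also consider a model in which $X$ and the law of $\xi$ are both fixed.

Let $X=-X$ be nonempty, closed and convex. This permits symmetric position limits, bounds on gross exposure and homogeneous linear equations. Let $q$ be a centred normal vector with covariance at most $\Sigma$, which is only a normalization. Define

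$$v(q)=\max\{q^Tx:x\in X,\ \sigma(x)\le1\},\qquad v_\beta(q)=\max\{q^Tx:x\in X,\ \rho_\beta(x)\le\gamma_\beta\}.$$

Other risk bounds are obtained by rescaling $X$. The *effective dimension* is $d=(\mathbb Ev(q))^2\le n$.

**Theorem 4** *For each $\varepsilon\in(0,1/2)$ there are $p_0,\kappa>0$ with the following property. If $p_0\le P\le\kappa d/\log n$, then with probability at least $1-e^{-\kappa d/P}$ over $q$ there is a point $\tilde x\in X$ such that, for all levels with $p_0\le p\le P$,*

$$\rho_\beta(\tilde x)\le\gamma_\beta,\qquad q^T\tilde x\ge(1-\varepsilon)v_\beta(q),\qquad |v_\beta(q)-v(q)|\le\varepsilon v(q).$$

**Example 1** Let $\Sigma=I$, $q=G$ and $X=[-a,a]^n$ with $a\ge n^{-1/2}$. Then $v(q)\ge\|G\|_1/\sqrt n$, so $d\ge2n/\pi$. Theorem 4 applies up to $P$ of order $n/\log n$, even when a fixed proportion of the position limits are binding.

### 3.3 Sharpness of the range

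Beyond the order $n/\log n$, neither a different adjustment of the risk bound nor a different choice of decision restores the conclusion.

**Theorem 5** *Let $\xi$ be uniform on $[-\sqrt3,\sqrt3]^n$, let $\theta$ be uniform on the sphere, and put $X=\{x:\theta^Tx\ge1\}$. Fix $\beta_0\in[1/2,1)$ and $A\ge1$. There is $c=c(\beta_0,A)>0$ such that, with probability tending to one as $n\to\infty$, every $x\in X$ with $\rho_{\beta_0}(x)\le Av_{\beta_0}^*$ satisfies*

$$\rho_\beta(x)\ge c\sqrt{\frac{p\log n}{n}}\;v_\beta^*\qquad\text{for all levels with }1\le p\le n.$$

In this example the minimum-variance point is $\theta$ itself, so the failure occurs for typical directions.

## 4 Convergence with sample-based methods

Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$. The usual sample average approximation at level $\beta_0$ is

$$\mathrm{MnCVSA}(\beta_0):\quad \min_{x\in X,\ \eta\in\mathbb R}\ \eta+\frac1{(1-\beta_0)N}\sum_{j=1}^N(x^T\xi^j-\eta)_+ .$$

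It uses neither $\Sigma$ nor the target level. Denote its optimal value by $\hat v$.

**Theorem 6** *Fix $\beta_0\in[1/2,1)$ and $\varepsilon\in(0,1/2)$. There is $\kappa=\kappa(\beta_0,\varepsilon)>0$ such that, for every centred log-concave $\xi$ and $1\le P\le\kappa n/\log n$, there is a set of directions $\mathcal D_0$ of measure at least $1-e^{-\kappa n/P}$ with the following property.*

*Let $X$ be any closed convex set whose minimum-variance point is nonzero and has direction in $\mathcal D_0$. With probability at least $1-\sqrt{nP/(\kappa N)}$, the problem $\mathrm{MnCVSA}(\beta_0)$ has a solution, and every solution $\hat x$ satisfies*

$$\rho_\beta(\hat x)\le(1+\varepsilon)v_\beta^*,\qquad \Big|\frac{\gamma_\beta}{\gamma_{\beta_0}}\hat v-v_\beta^*\Big|\le\varepsilon v_\beta^*$$

*simultaneously for all $\beta\in[1/2,1-e^{-P}]$.*

Near-optimality at level $\beta_0$ would not suffice for this conclusion, because the normalized risk $\rho_\beta/\gamma_\beta$ can amplify a small error in the decision by a factor of order $\sqrt P$. The proof shows that $\hat x$ lies within a small multiple of $P^{-1/2}$ of the minimum-variance point, in relative terms. No curvature of $X$ is needed.

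## 5 An application to portfolio optimization

Let the asset returns be $q-\xi$, where the mean $q$ is known and $\xi$ is centred and log-concave. The loss of a portfolio $x$ is $-q^Tx+\xi^Tx$. Minimizing its CVaR at a prescribed expected return, under convex constraints, is an instance of $\mathrm{MnCV}(\beta)$. Theorems 3 and 6 apply whenever the corresponding Markowitz portfolio has a non-exceptional direction.

When the only constraint is on risk, homogeneity gives a guarantee for the constrained form with the adjustment (5). Let $w_\beta=\max\{q^Tx:\rho_\beta(x)\le U\}$, where $U>0$.

**Corollary 2** *In the setting of Theorem 6, suppose that $\Sigma^{-1}q$ has direction in $\mathcal D_0$, and let $\beta\in[1/2,1-e^{-P}]$. Let $x_N$ maximize $q^Tx$ subject to the sample $\mathrm{CVaR}_{\beta_0}$ of $\xi^Tx$ being at most $U\gamma_{\beta_0}/\gamma_\beta$. With probability at least $1-\sqrt{nP/(\kappa N)}$,*

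$$\rho_\beta(x_N)\le\frac{1+\varepsilon}{1-\varepsilon}\,U,\qquad q^Tx_N\ge\frac{w_\beta}{1+\varepsilon}.$$

If $q$ is drawn from a centred normal prior with covariance proportional to $\Sigma$, its hypothesis holds with probability at least $1-e^{-\kappa n/P}$.

## 6 Conclusion

For linear losses with log-concave coefficients in general position, the confidence level affects the scale of the risk but hardly affects the best decision, until $\log\frac1{1-\beta}$ reaches the order $n/\log n$. Below this threshold a moderate level and a polynomial number of observations suffice. Above it, different levels can require different decisions.

The results concern large dimension, and we have not made the constants explicit. They do not cover the heavy-tailed returns in the experiments of [1], or nonlinear losses. Theorem 4 also leaves open the case of a fixed feasible set without central symmetry.

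## Appendix

We take $\Sigma=I$ throughout.

**Proof of Proposition 1** The last two inequalities are standard [14]. For the first, let $Z=\xi^Tx$ with $x\ne0$ and put $J(u)=-\log\Pr(Z>u)$. Log-concavity makes $J$ convex, and $J(Z)$ is standard exponential.

Put $p'=p-1-\log p$ and $s=1-1/p$. If $H(\nu|\mu)\le p'$, then Jensen's inequality and the entropy inequality give

$$J(\mathbb E_\nu Z)\le\mathbb E_\nu J(Z)\le\frac{p'+\log\mathbb Ee^{sJ(Z)}}s=\frac{p'+\log p}s=p.$$

Hence $e_{p'}(x)\le\mathrm{VaR}_\beta(Z)$. Finally $e_{p'}\ge(p'/p)e_p$. □

The proof of Theorem 1 needs a bound on the covariance of exponential tilts.

**Lemma 1** *Suppose that $\mu$ has compact support, $p\ge1$ and $z\in(1-1/n)K_p$. Let $\nu$ be the exponential tilt of $\mu$ with mean $z$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of its covariance. With $r_j=(\sqrt{\lambda_j}-1)_+$,*

$$\sum_{j\le p}r_j\le Cp\log n,\qquad \sum_{j>p}r_j^2\le Cp\log n.$$

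**Proof** Note that $\nu$ is log-concave and $H(\nu|\mu)=\Lambda^*(z)\le p$. Let $f$ and $g$ be the marginal densities of $\mu$ and $\nu$ on the span of the first $j$ eigenvectors. Then $H(g|f)\le p$.

For $0<s<1$, log-concavity along segments issuing from a mode of $f$ gives $\int f^s\le s^{-j}\|f\|_\infty^{s-1}$. Isotropy gives $\|f\|_\infty\ge(2\pi e)^{-j/2}$. Write $\mathrm{Ent}(g)=-\int g\log g$. Gibbs' inequality yields

$$\mathrm{Ent}(g)\le-s\int g\log f+\log\int f^s\le s\big(p+\mathrm{Ent}(g)\big)+j\log\frac1s+C(1-s)j.$$

Taking $s=j/(j+p)$, we obtain $\mathrm{Ent}(g)\le j\log(1+p/j)+Cj$. By (F2), $\mathrm{Ent}(g)\ge\frac j2\log\lambda_j-Cj$. Thus

$$\sqrt{\lambda_j}\le C(1+p/j). \tag{6}$$

Summing over $j\le\min(p,n)$ proves the first assertion.

Next write $z=(1-1/n)z_0$. For $0\le s<1$, let $B(s)$ be the covariance of the tilt with mean $sz_0$, and put

$$m(s)=z_0^TB(s)^{-1}z_0=\frac{d^2}{ds^2}\Lambda^*(sz_0).$$

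Taylor's formula gives $\int_0^1(1-s)m(s)\,ds\le p$. The tilt parameter has derivative $B^{-1}z_0$, so (1), applied after whitening, gives $\|B^{-1/2}B'B^{-1/2}\|_{HS}^2\le8m$. Also

$$\frac12\frac d{ds}\|\log B\|_{HS}^2=\mathrm{Tr}\big((\log B)B^{-1/2}B'B^{-1/2}\big).$$

Since $B(0)=I$, the Cauchy–Schwarz inequality gives

$$\sum_j\log^2\lambda_j\le8\Big(\int_0^{1-1/n}\sqrt{m(s)}\,ds\Big)^2\le8p\log n.$$

For $j>p$, inequality (6) bounds $\lambda_j$ by a constant, so $r_j\le C|\log\lambda_j|$. □

**Proof of Theorem 1** We use Eldan's stochastic localization [18]. Comparing its barycentre with a Gaussian vector is an idea from [7,19], and Step 4 is related to the heat-flow argument of [8]. The exact constants come from keeping track of relative entropy and using Lemma 1.

*Step 1: reductions.* We may assume that $\mu$ has compact support. Indeed, condition $\mu$ on a growing ball. Up to constants tending to zero, the functions $\Lambda$ increase to their limit. Their conjugates therefore epi-converge, and the sets $K_p$ converge. The affine maps restoring isotropy tend to the identity, and (2) justifies passing to the limit in (3).

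The class $\mathcal M(k)$ increases with $k$ and is constant for $k\ge n$. It therefore suffices to treat

$$C_0p\log n\le k\le\max(n,C_0p\log n),$$

where $C_0$ is a large constant. Set

$$t=\frac{2p}k,\qquad \delta=C_1\sqrt{t\log n}.$$

We choose $C_1$ large, and then $C_0$ so that $\delta\le1/2$. We then have $t\le\delta/5$, and both $1/n$ and $1/\sqrt k$ are at most $C\delta$. Let $\psi$ and $\psi^\circ$ be the suprema of $\mathbb Ee_p(M)$ and $\mathbb Ee_p^\circ(M)$ over $\mathcal M(k)$. They are finite by (2).

*Step 2: localization.* Fix $M=\int_0^1\Gamma_s\,dW_s\in\mathcal M(k)$. Define probability measures $\mu_s=F_s\mu$ by

$$F_s(y)\propto\exp\big(u_s^Ty-\tfrac12y^TQ_sy\big),\qquad Q_s=t\int_0^s\Gamma_r\Gamma_r^T\,dr,$$

$$du_s=\sqrt t\,\Gamma_s\,dW_s+t\Gamma_s\Gamma_s^Ta_s\,ds,\qquad u_0=0.$$

Here $a_s$ and $A_s$ denote the mean and covariance of $\mu_s$. Compact support makes the drift Lipschitz in $u$, so the equation has a unique solution. Each $\mu_s$ is log-concave, and $0\preceq Q_s\preceq tI$.

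Write $\tilde y=y-a_s$. Itô's formula gives $dF=\sqrt t\,F\,\tilde y^T\Gamma\,dW$, and hence

$$da=\sqrt t\,A\Gamma\,dW,\qquad dA=\sum_iL_i\,dW_i-tA\Gamma\Gamma^TA\,ds,\qquad L_i=\sqrt t\int\tilde y\tilde y^T(\Gamma^T\tilde y)_i\,d\mu_s.$$

By (1), $\sum_iL_i^2\preceq8t\|A\|^3I$.

Let $\tau$ be the first time at which $\|A_s-I\|=\delta$. Before $\tau$, the accumulated drift of $A$ has norm at most $9t/4\le\delta/2$. If $Z$ is the stopped martingale part of $A$, Itô's formula shows that $e^{-27t\lambda^2s/2}\,\mathrm{Tr}\,e^{\lambda Z_s}$ is a supermartingale for every real $\lambda$. Consequently

$$\Pr(\tau<1)\le2n\exp\big(-\delta^2/(216t)\big)\le1/n$$

when $C_1$ is large enough.

Replace $\Gamma_s$ by $\Gamma_s\mathbf 1\{s<\tau\}$. This changes $M$ by at most $1$ in $L^2$. By (2), it changes the two expectations in (3) by at most $Cp$ and $C$ respectively. The new $M$ still belongs to $\mathcal M(k)$, and now $\|A_s-I\|\le\delta$ for all $s\le1$.

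Put $S_s=u_s-Q_sa_s$. Then $dS=\sqrt t\,(I-QA)\Gamma\,dW$. Since $\|I-A\|$ and $\|QA\|$ are at most $\delta$,

$$\sqrt t\,M=a_1+\delta\sqrt t\,M'=S_1+\delta\sqrt t\,M''\qquad\text{with }M',M''\in\mathcal M(k). \tag{7}$$

The definition of $\mathcal M(k)$ also gives

$$\mathbb E(\mathrm{Tr}\,Q_1-2p)_+\le4t\sqrt k\le C\delta p. \tag{8}$$

*Step 3: the dual bound.* Let $H_s=H(\mu_s|\mu)$. Itô's formula gives

$$dH=\sqrt t\,b^T\Gamma\,dW+\tfrac t2\mathrm{Tr}(\Gamma^TA\Gamma)\,ds,\qquad b=AS-\tfrac12\int\tilde y\,(\tilde y^TQ\tilde y)\,d\mu_s .$$

By (1), $|b|\le C(|S|+\|Q\|_{HS})$. Moreover $\mathbb E|S_s|^2\le C\,\mathbb E\,\mathrm{Tr}\,Q_1\le Cp$ and $\|Q_s\|_{HS}^2\le t\,\mathrm{Tr}\,Q_1$. The martingale part of $H_1$ therefore has $L^2$ norm at most $C\sqrt{tp}\le C\delta p$. Its drift part lies between $\frac{1-\delta}2\mathrm{Tr}\,Q_1$ and $\frac{1+\delta}2\mathrm{Tr}\,Q_1$. By (8),

$$\mathbb E(H_1-p)_+\le C\delta p.$$

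Now $\Lambda^*(a_1)\le H_1$, and convexity gives $e_p^\circ(a_1)\le\max(1,\Lambda^*(a_1)/p)$. Hence $\mathbb Ee_p^\circ(a_1)\le1+C\delta$. Using (7) and taking the supremum over $M$, we obtain

$$\psi^\circ\le C+\frac{1+C\delta}{\sqrt t}+\delta\psi^\circ.$$

Rearranging proves the second inequality in (3).

*Step 4: the primal bound.* Fix a realization of the process and omit the subscript $1$ from $a,A,Q,S$. Let $z\in(1-1/n)K_p$, and let $\nu$ be the tilt in Lemma 1. Let $(Y,Y')$ be the optimal quadratic coupling of $\mu_1$ and $\nu$, and let $\nu_r$ be the law of $(1-r)Y+rY'$.

Relative entropy with respect to a log-concave measure is convex along this interpolation [20]. Regard $\log F_1$ as a quadratic polynomial on $\mathbb R^n$. The entropy inequality then gives

$$\mathbb E\log F_1\big((1-r)Y+rY'\big)\le H(\nu_r|\mu)\le(1-r)H_1+rp,$$

with equality at $r=0$. Differentiate at zero, as in the above-tangent inequality of [21]. With $\tilde Y=Y-a$ and $\tilde Y'=Y'-z$, we have $\nabla\log F_1(Y)=S-Q\tilde Y$, so

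$$S^Tz\le p-H_1+S^Ta+\mathbb E\,\tilde Y^TQ\tilde Y'-\mathrm{Tr}(QA). \tag{9}$$

Let $B$ be the covariance of $\nu$, with orthonormal eigenvectors $w_j$. Write

$$\tilde Y'=B^{1/2}V,\qquad B^{1/2}=B_0+\sum_jr_jw_jw_j^T,$$

where $V$ is isotropic and $0\preceq B_0\preceq I$. The Cauchy–Schwarz inequality gives

$$\mathbb E\,\tilde Y^TQ\tilde Y'\le\sqrt{\mathrm{Tr}(QA)\,\mathrm{Tr}(QB_0^2)}+2\sum_jr_j|Qw_j|.$$

The first term is at most $(1+\delta)\mathrm{Tr}\,Q$. In the second, $|Qw_j|\le t$ and $\sum_j|Qw_j|^2\le t\,\mathrm{Tr}\,Q$. Splitting the sum at $j=p$ and applying Lemma 1, we obtain

$$\mathbb E\,\tilde Y^TQ\tilde Y'-\mathrm{Tr}(QA)\le2\delta\,\mathrm{Tr}\,Q+Ctp\log n+C\sqrt{tp\log n\;\mathrm{Tr}\,Q}.$$

This bound does not depend on $z$. By (8), its expectation over the process is at most $C\delta p$. The Itô isometry and Step 3 give

$$\mathbb E\,S^Ta\le(1+\delta)^2\,\mathbb E\,\mathrm{Tr}\,Q,\qquad \mathbb EH_1\ge\tfrac{1-\delta}2\,\mathbb E\,\mathrm{Tr}\,Q.$$

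Taking the supremum over $z$ in (9), and then expectations, yields

$$(1-1/n)\,\mathbb Ee_p(S)\le2p(1+C\delta).$$

Together with (7), this gives

$$\psi\le Cp+\frac{2p}{\sqrt t}(1+C\delta)+\delta\psi.$$

Since $2p/\sqrt t=\sqrt{2pk}$, the first inequality in (3) follows. □

**Proof of Corollary 1** Put $M=f(W_1)/L$ and $k=L^{-2}$. The heat semigroup representation writes $M=\int_0^1\Gamma_s\,dW_s$ with $\|\Gamma_s\|\le1$. If $M_s$ denotes the partial integral, then

$$\int_0^1\|\Gamma_s\|_{HS}^2\,ds=|M|^2-2\int_0^1M_s^T\Gamma_s\,dW_s.$$

The last term has $L^2$ norm at most $2\sqrt k$. Also $\mathbb E|M|^2\le k$, and the Gaussian Poincaré inequality gives $\mathrm{Var}|M|^2\le4k$. Hence $M\in\mathcal M(k)$.

By Theorem 1, both $e_p(f(G))/\sqrt{2p}$ and $\sqrt{2p}\,e_p^\circ(f(G))$ have mean at most $1+CL\sqrt{p\log n}$. By (2), both are $CL\sqrt p$-Lipschitz in $G$. Fix $\delta$ to be a small multiple of $\varepsilon$. For small $\kappa$, Gaussian concentration shows that each exceeds $1+\delta$ with probability at most $e^{-c\delta^2/(L^2P)}$.

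Apply this on a geometric grid in $[1,P]$ with ratio at most $1+\delta$. There are at most $C\delta^{-1}\log n$ grid points, and $1/(L^2P)\ge(\log n)/\kappa$. The union bound therefore gives the stated probability when $\kappa$ is small.

The inclusions between the sets $K_p$ extend both bounds to all $p\in[1,P]$, with $1+C\delta$ in place of $1+\delta$. Choose $p_0\ge2$ with $(1+\log p_0)/p_0\le\delta$. Proposition 1, applied to $\xi$ and to a normal variable, now gives (4). □

**Proof of Proposition 2** We first show that

$$|T_z(\theta)-T_z(x)|\le C|\theta-x|\qquad(|\theta|=1,\ x\in\mathbb R^n). \tag{10}$$

Test the difference against a unit vector. Only a marginal of $\xi$ of dimension at most three is involved. The indicators differ only where $|\theta^Ty-z|\le|\theta-x|\,|y|$. Within the shell $j\le|y|<j+1$, this region has volume at most $C|\theta-x|(j+1)^3$. Summing over shells and using (F3) proves (10).

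By (10) and concentration on the sphere, it suffices to prove $\mathbb E\Delta_z(\theta)\le C/\sqrt n$. Using (10) again, it is enough to show, for $x=G/\sqrt n$, that

$$\mathbb E\big|T_z(x)-(\bar\Phi(z),\varphi(z)x)\big|^2\le C/n. \tag{11}$$

Put $R=|\xi|/\sqrt n$ and $\omega=\xi/|\xi|$. By (F1), $\mathbb E(R-1)^2\le8/n$. The functions $1,\xi_1,\dots,\xi_n$ are orthonormal, so

$$|\mathbb E\,(1,\xi)g|^2\le\mathbb Eg^2. \tag{12}$$

Inserting $\mathbf 1\{R>1/2\}$ in the definition of $T_z$ therefore changes it by at most $C/\sqrt n$.

Expand in the orthonormal Hermite polynomials $h_j$:

$$\mathbf 1\{R>1/2\}\,\mathbf 1\{G^T\omega>z/R\}=\sum_{j\ge0}c_j(R)\,h_j(G^T\omega).$$

Here $\sum_jc_j^2\le1$, and for $R>1/2$ we have $c_0=\bar\Phi(z/R)$ and $c_1=\varphi(z/R)$. The vectors $T^{(j)}=\mathbb E_\xi[(1,\xi)c_jh_j(G^T\omega)]$ are orthogonal in $L^2(G)$. With primes denoting an independent copy of $\xi$,

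$$\mathbb E|T^{(j)}|^2=\mathbb E\big[(1+\xi^T\xi')\,c_jc_j'\,(\omega^T\omega')^j\big].$$

Uniformly in $z$,

$$|c_0-\bar\Phi(z)|+|c_1-R\varphi(z)|\le C|R-1|.$$

Since $G^T\omega=x^T\xi/R$, inequality (12) shows that $T^{(0)}$ and $T^{(1)}$ are within $C/\sqrt n$, in $L^2$, of $(\bar\Phi(z),0)$ and $(0,\varphi(z)x)$ respectively.

For $j=2$, put $g=c_2/R^2$, so that $|g|\le4$. Then

$$n^2\,\mathbb E|T^{(2)}|^2\le16\,\mathbb E(\xi^T\xi')^2+\sum_i\|\mathbb E\,g\xi_i\xi\xi^T\|_{HS}^2\le Cn.$$

For the last inequality, write $\xi\xi^T=(\xi\xi^T-I)+I$, and use (1) for the first part and (12) for the second.

Finally, $|\omega^T\omega'|\le4|\xi^T\xi'|/n$ when $R,R'>1/2$. Hence

$$\sum_{j\ge3}\mathbb E|T^{(j)}|^2\le Cn^{-3}\,\mathbb E\big[(1+|\xi^T\xi'|)|\xi^T\xi'|^3\big]\le C/n,$$

because $\mathbb E(\xi^T\xi')^4\le C\,\mathbb E|\xi|^4\le Cn^2$. This proves (11). □

**Proof of Theorem 2** Let $\delta$ be a small multiple of $\varepsilon$. Apply Corollary 1 with tolerance $\delta$ to $f(G)=G/\sqrt n$. The norm of this vector is within $\delta$ of one except with probability $2e^{-c\delta^2n}$. This deals with the levels $p_0\le p\le P$ for $\theta=G/|G|$.

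Now fix a level with $\log2\le p\le p_0$. Put $\alpha=1-\beta=\bar\Phi(z)$, so that $\gamma_\beta=\varphi(z)/\alpha$, and write $T_z(\theta)=(\pi,m)$. Choosing $\eta=z$ in the formula for $\rho_\beta$ gives

$$\rho_\beta(\theta)\le z+\frac{\theta^Tm-z\pi}\alpha\le\gamma_\beta+\frac{(1+z)\Delta_z(\theta)}\alpha.$$

For any $y$, take $\eta=\mathrm{VaR}_\beta(\xi^Ty)$. Chebyshev's inequality gives $|\eta|\le|y|/\sqrt\alpha$, and

$$\rho_\beta(y)\ge\eta+\frac{y^Tm-\eta\pi}\alpha\ge\gamma_\beta\,\theta^Ty-2\alpha^{-3/2}\Delta_z(\theta)|y|.$$

Since $|y|\le C\rho_\beta(y)$, the vector $\theta$ is $\delta$-regular at this level if $\Delta_z(\theta)$ is below a positive constant depending only on $\varepsilon$.

Apply Proposition 2 on a finite grid of levels, with consecutive values of $\gamma_\beta$ in ratio at most $1+\delta$. Monotonicity of $\rho_\beta$ covers the intervening levels. The condition $1\le P\le\kappa n/\log n$ forces $n$ to be large when $\kappa$ is small. Decreasing $\kappa$ therefore absorbs all the exceptional probabilities. □

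**Proof of Theorem 3** Put $\theta=x^\circ/|x^\circ|$. In (i), convexity gives $\theta^Ty\ge|x^\circ|$ for every $y\in X$, and the assertion follows from (4).

In (ii), feasibility follows from the first part of (4). If $U<(1-\varepsilon)\gamma_\beta r$, the second part gives $\theta^Ty<r$ for every feasible $y$. Points on the segment from $x^\circ$ to $y$ that are close to $x^\circ$ then have norm less than $r$. If $h(y)<h(x^\circ)$, they contradict the optimality of $x^\circ$. □

**Proof of Theorem 4** Let $\delta$ be a small multiple of $\varepsilon$ and put $s=1/(\delta\sqrt d)$. Let $x$ be the Euclidean projection of $sq$ onto $X\cap\{|y|\le1\}$. Write $q$ as a linear contraction of $G$. Then $x$ is an odd, $s$-Lipschitz function of $G$ with $|x|\le1$.

By Corollary 1, $x$ is $\delta$-regular at all the required levels, with the required probability after decreasing $\kappa$. Since $v(q)$ is $1$-Lipschitz in $G$, we may also assume that $v(q)\ge\sqrt d/2$; this fails with probability at most $e^{-d/8}$.

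Because $0\in X$, the optimality condition for the projection provides $\lambda\ge0$ with $\lambda(1-|x|)=0$ and

$$q^Ty\le q^Tx+\frac{1+\lambda}s\,(x^Ty-|x|^2)\qquad(y\in X). \tag{13}$$

If $y$ is feasible for $v(q)$ or for $v_\beta(q)$, then $x^Ty\le1+2\delta$. There are two cases.

- If $\lambda=0$, then (13) gives $q^Ty\le q^Tx+2\delta\sqrt d$.
- If $\lambda>0$, then $|x|=1$. Taking $y=0$ in (13) gives $(1+\lambda)/s\le q^Tx$, and hence $q^Ty\le(1+2\delta)q^Tx$ for feasible $y$.

As $q^Tx\le v(q)$, in both cases

$$\max\big(v(q),v_\beta(q)\big)\le q^Tx+4\delta v(q).$$

The point $\tilde x=x/(1+\delta)$ is feasible for all these problems, which proves the theorem. □

**Proof of Theorem 5** Constants here may depend on $\beta_0$ and $A$. We have $v_{\beta_0}^*\le\rho_{\beta_0}(\theta)\le C$, so (F3) shows that the decisions under consideration satisfy $|x|\le C_2$ for some constant $C_2$.

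Represent $\theta$ as $G/|G|$. For a sufficiently large constant $L$, with probability tending to one,

$$\|\theta\|_\infty\ge\sqrt{\frac{\log n}n},\qquad \sum_i\theta_i^2\,\mathbf 1\{|\theta_i|>L/\sqrt n\}\le\frac1{4C_2^2}.$$

A decision supported on the largest coordinate of $\theta$ shows that $v_\beta^*\le\sqrt{3n/\log n}$ at every level. On the other hand,

$$1\le\theta^Tx\le\frac{L\|x\|_1}{\sqrt n}+\frac12,$$

so $\|x\|_1\ge\sqrt n/(2L)$.

The function $\rho_\beta$ is convex and invariant under permutations and sign changes. Thus

$$\rho_\beta(x)\ge\frac{\|x\|_1}n\,\mathrm{CVaR}_\beta\Big(\sum_i\xi_i\Big).$$

Divide the coordinates into $\lfloor p\rfloor$ blocks of nearly equal size. The event that every block sum is nonnegative has probability $2^{-\lfloor p\rfloor}\ge1-\beta$. On this event the conditional mean of $\sum_i\xi_i$ is at least $c\sqrt{np}$. Hence $\rho_\beta(x)\ge c\sqrt p$, which proves the result. □

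**Proof of Theorem 6** Constants here may depend on $\beta_0$. Put $\alpha=1-\beta_0=\bar\Phi(z)$ and

$$F(y,\eta)=\eta+\alpha^{-1}\mathbb E(\xi^Ty-\eta)_+ .$$

Let $F_N$ be its sample version. After rescaling $X$, its minimum-variance point is a unit vector $\theta$, and $\theta^T(y-\theta)\ge0$ for all $y\in X$.

*Step 1: quadratic growth.* Suppose that $\Delta=\Delta_z(\theta)\le\alpha/4$. We claim that, if $\theta^Tw\ge0$ and $\ell=|(w,b)|\le1$, then

$$F(\theta+w,z+b)-F(\theta,z)\ge c\ell^2-\Delta\ell/\alpha. \tag{14}$$

The gradient of $F$ at $(\theta,z)$ is within $\Delta/\alpha$ of $(\gamma_{\beta_0}\theta,0)$. Put $Z=\theta^T\xi-z$ and $V=w^T\xi-b$. The remainder after the linear term is $\alpha^{-1}$ times

$$\mathbb E\big[(Z+V)_+-Z_+-V\mathbf 1\{Z>0\}\big]\ge\tfrac12\,\mathbb E\big[|V|\,\mathbf 1\{ZV<0,\ |Z|\le|V|/2\}\big]. \tag{15}$$

If $\theta^Tw\ge c_1\ell$, where $c_1$ is a small constant, the linear term already proves (14).

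Otherwise, consider the marginal density $f$ on a plane containing $\theta$ and $w$. Both sides of the line $Z=0$ have probability at least $\alpha/2$. By (F3), for a small constant $c_2$ the convex set $\{f\ge c_2\}$ lies in a ball of radius $C$ and has area at least $c$ on each side of the line. It therefore contains a disc of radius $c$ on each side. By convexity it contains such a disc centred on the line.

Since $\theta^Tw<c_1\ell$, the affine function $V$ has absolute value at least $c\ell$ at some point of the line within half a radius of the centre. As $V$ is $\ell$-Lipschitz, it has constant sign and $|V|\ge c\ell$ on a smaller disc of fixed radius about this point. The part of that disc where $ZV<0$ and $|Z|\le|V|/2$ has area at least $c\ell$. Thus (15) is at least $c\ell^2$, proving (14).

*Step 2: the set of directions.* Let $\delta$ be a small multiple of $\varepsilon$ and set $\ell=\delta/\sqrt P$. Define $\mathcal D_0$ to be the set of unit vectors that are $\delta$-regular throughout $[1/2,1-e^{-P}]$ and satisfy $\Delta_z(\theta)\le c_3\ell$, with $c_3$ small. Theorem 2 and Proposition 2 give the stated measure. For $\theta\in\mathcal D_0$, the right-hand side of (14) is at least $c_4\ell^2$.

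*Step 3: sampling.* Symmetrization and the contraction principle [22] give

$$\mathbb E\sup_{|(w,b)|\le\ell}\big|(F_N-F)(\theta+w,z+b)-(F_N-F)(\theta,z)\big|\le\frac{4\ell}\alpha\sqrt{\frac{n+1}N}.$$

Also $\mathbb E|(F_N-F)(\theta,z)|\le1/(\alpha\sqrt N)$. By Markov's inequality, outside an event of probability $C\delta^{-1}\sqrt{nP/N}$, the supremum is less than $c_4\ell^2$ and $|(F_N-F)(\theta,z)|\le\delta$.

We then have $F_N(\theta+w,z+b)>F_N(\theta,z)$ whenever $\theta^Tw\ge0$ and $|(w,b)|=\ell$. Convexity extends this inequality to $|(w,b)|\ge\ell$. Hence minimizers of $F_N$ over $X\times\mathbb R$ exist, and all of them lie within $\ell$ of $(\theta,z)$. Since $F$ is $C$-Lipschitz and $|F(\theta,z)-\gamma_{\beta_0}|\le C\Delta$, we also have $|\hat v-\gamma_{\beta_0}|\le C\delta$.

By (2) and Proposition 1, the function $\rho_\beta/\gamma_\beta$ is $C\sqrt P$-Lipschitz for all $\beta\in[1/2,1-e^{-P}]$. Therefore

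$$\rho_\beta(\hat x)\le\rho_\beta(\theta)+C\sqrt P\,\ell\,\gamma_\beta\le(1+C\delta)\gamma_\beta.$$

Regularity of $\theta$ gives $|v_\beta^*/\gamma_\beta-1|\le\delta$. Both conclusions follow. □

**Proof of Corollary 2** Apply Theorem 6 to $X=\{x:q^Tx\ge1\}$, whose minimum-variance point is a positive multiple of $\Sigma^{-1}q$. On the event in that theorem, $\hat v>0$. Positive homogeneity gives $w_\beta=U/v_\beta^*$ and

$$x_N=\frac{U\gamma_{\beta_0}}{\gamma_\beta\,\hat v}\,\hat x$$

for some solution $\hat x$ of $\mathrm{MnCVSA}(\beta_0)$. Substituting the two bounds in Theorem 6 completes the proof. □
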